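# Sharp Rates for Multiple-Sets Split Feasibility Problems from Unit Normals Alone

Claude

*Autonomous unpublished manuscript*

A normalized step in a relaxed CQ algorithm uses only the unit normal of a violated constraint, which is why it needs no operator norm. We determine what this costs for a consistent system of $m$ convex constraints in an infinite-dimensional Hilbert space, with a solution within a known distance $R$ of the starting point. Each evaluation returns the unit normals of all violated constraints. Up to absolute constants, the best residual that a deterministic method can guarantee after $n\ge m$ evaluations is:

- $MR\sqrt{m/n}$, if the subgradients are bounded by $M$;
- $M^2\sqrt m/(\alpha n)$, if the constraints are also $\alpha$-strongly convex and $2\alpha R\le M\le 8\alpha R\sqrt n$;
- $mLR^2/n^2$, if the constraints are nonnegative with $L$-Lipschitz gradients.

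The last rate is attained by an inertial algorithm that does not know $L$. When constraint values are available, all three rates are independent of $m$. Normalization therefore costs only a constant factor for one constraint, but it has an unavoidable polynomial cost for many.

## 1. Introduction

Censor and Elfving [1] posed the split feasibility problem as a model for inverse problems. Given closed convex sets $C$ and $Q$ in real Hilbert spaces and a bounded linear operator $A$, one seeks $x\in C$ with $Ax\in Q$. The standard method is Byrne's CQ algorithm [2],
$$x_{k+1}=P_C\big(x_k-\gamma A^*(I-P_Q)Ax_k\big),\qquad 0<\gamma<2/\|A\|^2 .$$
It requires two projections and an estimate of $\|A\|$.

For level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$, Yang [3] replaced the two sets by half-spaces. Yu, Zhan and Wang [4] used balls when $c$ and $q$ are strongly convex. Li, Wu and Wang [5] combined such balls $C_k,Q_k$ with the inertial technique of [6] and a normalized step:
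$$w_k=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=P_{C_k}\left(w_k-\sigma_k\frac{A^*(I-P_{Q_k})Aw_k}{\|A^*(I-P_{Q_k})Aw_k\|}\right).\tag{1}$$
They obtained weak convergence of a subsequence, and their experiment suggests that inertia speeds up the method.

If $q(Aw_k)>0$, the unit vector in (1) equals $A^*\zeta/\|A^*\zeta\|$ with $\zeta\in\partial q(Aw_k)$. This step records that the constraint is violated and in which direction, but not by how much. We ask how fast any method can be when every constraint is treated in this way. The natural setting is the multiple-sets problem (see [7]):
$$\text{find } x \text{ such that } A_ix\in Q_i,\qquad i=1,\dots,m.\tag{2}$$
Constraints on $x$ itself correspond to $A_i=I$. We write (2) as $f_i(x)\le0$. Typical choices are $f_i=q_i\circ A_i$ for level sets, and $f_i(x)=\frac12\|(I-P_{Q_i})A_ix\|^2$ when projections are available.

For a single function, little is lost by normalization. The normalized subgradient method is optimal for Lipschitz functions [8], and Scheinberg and Xiong [9] analyze it purely in terms of level sets. For one smooth function, Lobanov, Gasnikov and Krasnov [10] obtained acceleration from comparisons under strong convexity. Richtárik and Mahran [11] obtained it from gradient directions together with ray and plane searches. On the other hand, when values and subgradients are available, the number of constraints does not affect the optimal rates [8, 12, 13].

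We show that these two facts cannot be combined, and we determine the loss. The table lists the optimal order of $\max_i f_i(x)_+$ after $n\ge m$ evaluations, for deterministic methods in infinite dimension. Its last column is the result of this paper (Theorem 6).

| Constraint functions $f_i$ | Values and subgradients | Unit normals only |
|---|---|---|
| subgradients bounded by $M$ | $MR/\sqrt n$ | $MR\sqrt{m/n}$ |
| also $\alpha$-strongly convex, with $2\alpha R\le M\le8\alpha R\sqrt n$ | $M^2/(\alpha n)$ | $M^2\sqrt m/(\alpha n)$ |
| nonnegative, with $L$-Lipschitz gradients | $LR^2/n^2$ | $mLR^2/n^2$ |

The lower bounds cover arbitrary step sizes, inertial terms, line searches and memory. The upper bounds need new algorithms. For example, averaging the unit normals with equal weights cannot beat $mMR/\sqrt n$ when $n\ge m^2$, whatever the inertia (Remark 2). We know of no earlier determination of the dependence on $m$ in this model.

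Several ingredients are borrowed. Algorithm 1 uses dual averaging [14]. Algorithm 2 uses the three-sequence form of acceleration [15], stored cuts as in accelerated level methods [12, 16], and a logarithmic barrier as in analytic center methods [17]. The lower bounds use resisting oracles [13] and smoothing by infimal convolution [18].

Section 2 fixes the model. Section 3 presents the algorithms and proves their rates, Section 4 constructs the matching examples, and Section 5 concludes.

## 2. Preliminaries

Let $H$ be a real Hilbert space, let $B=\{x:\|x\|\le R\}$, and write $t_+=\max\{t,0\}$. Let $f_1,\dots,f_m:H\to\mathbb R$ be continuous and convex, and put
$$S=\{x: f_i(x)\le0\text{ for all } i\},\qquad f_i^+=\max\{f_i,0\},\qquad \operatorname{res}(x)=\max_i f_i^+(x).$$
We always assume that $S\cap B\ne\emptyset$.

**Definition 1.** An *evaluation* at $w\in H$ returns the $m$ vectors
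$$u_i(w)=\begin{cases}g_i(w)/\|g_i(w)\|,& f_i(w)>0,\\ 0,& f_i(w)\le0.\end{cases}$$
Here $g_i(w)\in\partial f_i(w)$ is a selection that forms part of the problem. It is nonzero when $f_i(w)>0$, because $S\neq\emptyset$. A *deterministic method* chooses each evaluation point, and its output, as a function of the earlier answers. Only evaluations are counted.

**Definition 2.** We consider three classes of problems.

- **(A)** All subgradients of each $f_i$ at points of $B$ have norm at most $M$.
- **(B)** Condition (A) holds and each $f_i$ is $\alpha$-strongly convex.
- **(C)** Each $f_i$ is nonnegative and differentiable, and $\nabla f_i$ is $L$-Lipschitz on $B$.

For each class, $\mathcal E_n$ denotes the infimum, over deterministic methods with at most $n$ evaluations, of the worst residual of the output. Methods may know the parameters of the class.

An evaluation at $w$ determines the closed convex set
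$$D(w)=\{y:\langle u_i(w),y-w\rangle\le0\text{ for all } i\}.$$

**Lemma 1.** *Let $w,y\in H$ and $z\in S$.*

1. *If $u_i(w)\neq0$, then $\langle u_i(w),w-z\rangle>0$. In particular, $S\subset D(w)$.*
2. *In class (A), if $w\in B$, then $f_i^+(w)-f_i^+(y)\le M\langle u_i(w),w-y\rangle_+$. In particular, $f_i^+$ is $M$-Lipschitz on $B$.*
3. *In class (B), if $w\in B$ and $u_i(w)\ne0$, then $\langle u_i(w),w-z\rangle\ge\frac{\alpha}{2M}\|w-z\|^2$.*

*Proof.* There is nothing to prove if $f_i(w)\le0$. Otherwise use
$$\|g_i(w)\|\langle u_i(w),w-y\rangle\ge f_i(w)-f_i(y)+\tfrac\alpha2\|w-y\|^2,$$
with $\alpha=0$ for the first two assertions. ∎

**Lemma 2** (see [19]).

1. *If $\Psi$ is $1$-strongly convex and $y$ minimizes it on a convex set $\Omega$, then $\Psi(y')\ge\Psi(y)+\frac12\|y'-y\|^2$ for all $y'\in\Omega$.*
2. *If $\nabla f$ is $L$-Lipschitz on $B$, then $f(y)\le f(w)+\langle\nabla f(w),y-w\rangle+\frac L2\|y-w\|^2$ for all $w,y\in B$.*
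3. *Let $\Phi$ be a maximum of finitely many continuous affine functions, and let $G(w)=\min_y\{\Phi(y)+\frac12\|y-w\|^2\}$. Then $G$ is convex, $G\le\Phi$, and $\nabla G$ is $1$-Lipschitz. The minimizer $\operatorname{prox}_\Phi w$ is unique, and $\nabla G(w)=w-\operatorname{prox}_\Phi w$ is a convex combination of the gradients of the affine functions.*

## 3. Convergence Analysis

### 3.1. Nonsmooth constraints

The first algorithm keeps one candidate point for each constraint. A candidate is driven by the normals of its own constraint and must satisfy all cuts found so far.

The candidates are compared along a tree. If the mean of a group is worse for $f_j$ than the mean of the subgroup containing $j$, the new cut moves the other subgroups. The total amount of such movement is limited.

**Algorithm 1.** Choose $x_0\in B$, $\rho>0$ and an integer $N\ge1$. By repeating constraints, arrange that their number is $4^h$, where $m\le 4^h<4m$. For $0\le l\le h$, divide the indices into consecutive groups of size $4^l$, called the groups of level $l$.

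Put $T=2^hN$, $\eta=\rho/\sqrt N$ and $\Omega_0=B$. Let $\mathcal T_l$ be the set of multiples of $2^{h-l}$ in $\{0,\dots,T-1\}$, so that $|\mathcal T_l|=2^lN$. For $k=0,\dots,T-1$, perform two steps.

*Step 1.* For each index $j$ and each group $I$, compute
$$y_{j,k}=P_{\Omega_k}\Big(x_0-\eta\sum_{t\in\mathcal T_0,\ t<k}u_j(y_{j,t})\Big),\qquad y_{I,k}=\frac1{|I|}\sum_{j\in I}y_{j,k}.\tag{3}$$

*Step 2.* For each $l$ with $k\in\mathcal T_l$, evaluate at $y_{I,k}$ for all groups $I$ of level $l$. Let $\Omega_{k+1}$ be the intersection of $\Omega_k$ with the resulting sets $D(y_{I,k})$.

Return $\bar x=\frac1T\sum_{k<T}y_{I,k}$, where $I$ is the single group of level $h$.

The number of evaluations is $\sum_{l=0}^h4^{h-l}2^lN<8mN$. For the analysis we also use (3) with $k=T$, and we put
$$o^l_j(t)=\max_{t\le k\le t+2^{h-l}}\|y_{j,k}-y_{j,t}\|,\qquad t\in\mathcal T_l .$$

**Lemma 3.** *In class (A), suppose that some $x^*\in S\cap B$ satisfies $\|x^*-x_0\|\le\rho$. Then, for all $j$ and $l$,*
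$$\frac1N\sum_{t\in\mathcal T_0}f_j^+(y_{j,t})\le\frac{3M\rho}{2\sqrt N},\qquad \frac1{|\mathcal T_l|}\sum_{t\in\mathcal T_l}o_j^l(t)\le\rho\sqrt{\frac6{2^lN}} .$$

*Proof.* Fix $j$, and write $y_k=y_{j,k}$ and $u_t=u_j(y_t)$. The point $y_k$ minimizes
$$\Psi_k(y)=\tfrac12\|y-x_0\|^2+\eta\sum_{t\in\mathcal T_0,\ t<k}\big(\langle u_t,y-y_t\rangle+\eta\big)$$
on $\Omega_k$. Put $V_k=\Psi_k(y_k)$, so that $V_0=0$.

Suppose that $k<k'$ and that no element of $\mathcal T_0$ lies strictly between them. Let $d=\|y_{k'}-y_k\|$. Since $y_{k'}\in\Omega_k$, Lemma 2 gives $\Psi_k(y_{k'})\ge V_k+d^2/2$. If $k\notin\mathcal T_0$, then $\Psi_{k'}=\Psi_k$. If $k\in\mathcal T_0$, then
$$\Psi_{k'}(y_{k'})-\Psi_k(y_{k'})\ge\eta^2-\eta d\ge-d^2/4.$$
In both cases,
$$\|y_{k'}-y_k\|^2\le4(V_{k'}-V_k).\tag{4}$$
In particular, $V_k$ is nondecreasing.

By Lemma 1, $x^*\in\Omega_T$ and $\langle u_t,y_t-x^*\rangle\ge f_j^+(y_t)/M$. Therefore
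$$0\le V_T\le\Psi_T(x^*)\le\frac32\rho^2-\frac\eta M\sum_{t\in\mathcal T_0}f_j^+(y_t).$$
This proves the first estimate. By (4), $\sum_{t\in\mathcal T_l}o_j^l(t)^2\le4V_T\le6\rho^2$. The second estimate follows from the Cauchy–Schwarz inequality. ∎

**Theorem 1.** *Under the assumptions of Lemma 3, $\operatorname{res}(\bar x)\le34M\rho/\sqrt N$. Consequently, for every $n\ge1$, a residual of at most $136M\rho\sqrt{m/n}$ can be reached with $n$ evaluations, without knowing $M$.*

*Proof.* Fix $j$. Let $I_l$ be the group of level $l$ containing $j$, and put
$$F_l=\frac1T\sum_{k<T}f_j^+(y_{I_l,k}).$$
Lemma 3 and the Lipschitz property give $F_0\le(\frac32+\sqrt6)M\rho/\sqrt N$.

Now let $l\ge1$ and $t\in\mathcal T_l$. The group $I=I_l$ consists of four groups $I^1=I_{l-1},I^2,I^3,I^4$ of level $l-1$. For any group $I'$, let $o_{I'}$ be the mean of $o_i^l(t)$ over $i\in I'$.

Put $u=u_j(y_{I,t})$. Each $y_{I^s,t+1}$ lies in $\Omega_{t+1}$, so $\langle u,y_{I^s,t+1}-y_{I,t}\rangle\le0$. Hence
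$$\langle u,y_{I,t}-y_{I^1,t}\rangle=\sum_{s=2}^4\langle u,y_{I^s,t}-y_{I,t}\rangle\le\sum_{s=2}^4\langle u,y_{I^s,t}-y_{I^s,t+1}\rangle\le\sum_{s=2}^4o_{I^s}.$$
Apply Lemma 1(2) at time $t$, and then use the Lipschitz property. For $t\le k<t+2^{h-l}$, this gives
$$f_j^+(y_{I,k})-f_j^+(y_{I^1,k})\le M\Big(o_I+\sum_{s=1}^4o_{I^s}\Big)=5Mo_I .$$

Averaging over $k$ and using Lemma 3, we get $F_l\le F_{l-1}+5M\rho\sqrt{6/(2^lN)}$. By convexity,
$$f_j^+(\bar x)\le F_h\le\Big(\frac32+\sqrt6+5\sqrt6\sum_{l\ge1}2^{-l/2}\Big)\frac{M\rho}{\sqrt N}\le\frac{34M\rho}{\sqrt N}.$$

If $n\ge8m$, take $N=\lfloor n/(8m)\rfloor\ge n/(16m)$. If $n<8m$, return $x_0$, whose residual is at most $M\rho$. ∎

Under strong convexity, Lemma 1(3) is a ball relaxation that needs no constraint value. It lets us reduce $\rho$ before Algorithm 1 starts.

**Theorem 2.** *In class (B), $\mathcal E_n\le544M^2\sqrt m/(\alpha n)$ for all $m,n\ge1$.*

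*Proof.* Put $r=M/\alpha$. For $n=1$, return $0$, whose residual is at most $2Mr$ by Lemma 1.

Let $n\ge2$, $n_1=\lfloor n/2\rfloor$ and $w_0=0$. For $k<n_1$, evaluate at $w_k$. If all normals vanish, return the solution $w_k$. Otherwise choose a nonzero normal $u$ and put
$$w_{k+1}=P_B\Big(w_k-\frac{2r}{k+2}u\Big).$$
For $x^*\in S\cap B$, Lemma 1(3) gives
$$\|w_{k+1}-x^*\|^2\le\frac k{k+2}\|w_k-x^*\|^2+\frac{4r^2}{(k+2)^2}.$$
By induction, $\|w_k-x^*\|^2\le4r^2/(k+2)$ for $k\ge1$. Now apply Theorem 1 with $x_0=w_{n_1}$, $\rho=2r\sqrt{2/n}$ and the remaining $\lceil n/2\rceil$ evaluations. ∎

### 3.2. Smooth constraints

The second algorithm keeps a set $U$ of undecided constraints. A logarithmic barrier decreases these constraints, while the cuts prevent the others from increasing much.

The difficulty is to recognize, without values, which constraints have become small. The algorithm tests whether later iterates lie much deeper inside the cuts of a constraint than the iterates computed immediately after those cuts. More than half of the constraints in $U$ show no such gain, and we prove that all of these are small.

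**Algorithm 2.** Start with $x=0$ and run epochs with parameters $K=1,2,4,\dots$. Each epoch sets $U=\{1,\dots,m\}$ and repeats the stage below until $U$ is empty. The output at any time is the value of $x$ at the end of the last completed epoch, or $0$ if there is none.

*Stage.* Let $a=|U|$, and let $J$ be the least positive integer with $2^{10J}\ge32a$. The steps $k=0,\dots,T-1$ of the stage form consecutive windows $W_J,W_{J-1},\dots,W_0$, in this order. The window $W_t$ has $N_t$ steps, where
$$N_t=2^{13+5J-t}K,\qquad \tau_k=\frac{49\cdot2^t}{N_t}\in(0,1),\qquad \sigma_k^2=\frac{R^2}{aN_t}\qquad(k\in W_t).$$

*Step 1.* Put $x_0=z_0=x$ and $\Omega_0=B$. For $k=0,\dots,T-1$, compute
$$\begin{aligned}
w_k&=(1-\tau_k)x_k+\tau_kz_k,\qquad u_{i,k}=u_i(w_k),\qquad \Omega_{k+1}=\Omega_k\cap D(w_k),\\
z_{k+1}&=\operatorname*{arg\,min}_{z\in\Omega_{k+1}}\Big\{\tfrac12\|z-z_k\|^2-\sigma_k^2\sum_{i\in U,\ u_{i,k}\ne0}\log\langle u_{i,k},w_k-z\rangle\Big\},\\
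x_{k+1}&=(1-\tau_k)x_k+\tau_kz_{k+1}.
\end{aligned}\tag{5}$$

*Step 2.* For $i\in U$ and $y\in\Omega_{k+1}$, define the relative depth
$$r_{i,k}(y)=\frac{\langle u_{i,k},w_k-y\rangle}{\langle u_{i,k},w_k-z_{k+1}\rangle}\ge0,$$
with $r_{i,k}=0$ if $u_{i,k}=0$. Put
$$\omega_l=\tau_l\prod_{s=l+1}^{T-1}(1-\tau_s),\qquad d_{i,k}=\sum_{l=k}^{T-1}\omega_l\,r_{i,k}(z_{l+1}).$$
Set $x=x_T$, and remove from $U$ every $i$ such that
$$\frac1{N_t}\sum_{k\in W_t}d_{i,k}\le6\cdot2^t\qquad\text{for all } t=1,\dots,J.\tag{6}$$

The objective in (5) is lower semicontinuous and strongly convex. By Lemma 1 it is finite on $S\cap B\subset\Omega_{k+1}$, so $z_{k+1}$ is well defined. All iterates lie in $B$.

After the first step of a window we have $w_k=x_k+(1-\tau_k)(x_k-x_{k-1})$, so (5) is an inertial iteration. Unrolling its last line gives
$$x_T=\Big(1-\sum_{l\ge k}\omega_l\Big)x_k+\sum_{l\ge k}\omega_lz_{l+1},\qquad\sum_l\omega_l\le1.\tag{7}$$

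**Lemma 4.** *Let $W'$ be an initial segment of $W_t$, and let $y\in\Omega_{k+1}$ for all $k\in W'$. Then*
$$\sum_{k\in W'}\|z_{k+1}-z_k\|^2\le6R^2,\qquad\sum_{k\in W'}\sum_{i\in U}r_{i,k}(y)\le3aN_t.\tag{8}$$
*Moreover, each stage removes more than half of the indices in $U$.*

*Proof.* The optimality condition in (5) gives
$$\langle z_k-z_{k+1},y-z_{k+1}\rangle\le\sigma_k^2\sum_{i\in U,\ u_{i,k}\neq0}\big(1-r_{i,k}(y)\big).$$
Consequently,
$$\|z_{k+1}-z_k\|^2+2\sigma_k^2\sum_{i\in U}r_{i,k}(y)\le\|z_k-y\|^2-\|z_{k+1}-y\|^2+\frac{2R^2}{N_t}.$$
The right-hand sides sum over $W'$ to at most $4R^2+2R^2$. This proves (8).

The sets $\Omega_k$ decrease. We may therefore apply (8) with $y=z_{l+1}$ and $W'=\{k\in W_t:k\le l\}$, which yields
$$\sum_{i\in U}\sum_{k\in W_t}d_{i,k}=\sum_l\omega_l\sum_{k\in W_t,\ k\le l}\ \sum_{i\in U}r_{i,k}(z_{l+1})\le3aN_t .$$
Thus at most $2^{-t-1}a$ indices violate (6) for a given $t$. Summing over $t=1,\dots,J$ shows that fewer than $a/2$ indices remain. ∎

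**Lemma 5.** *Let $f=f_i$ be nonnegative and differentiable, with $\nabla f$ $L$-Lipschitz on $B$. Let $x'$ and $x''$ be the iterates $x_k$ at the beginning and at the end of $W_t$. Put*
$$\varepsilon=LR^2/K^2,\qquad \nu_t=2^{5t-5-10J}\varepsilon .$$
*Then*
$$f(x'')\le f(x')+\nu_t.\tag{9}$$
*If $i\in U$, and $\bar d$ is the mean of $d_{i,k}$ over $k\in W_t$, then also*
$$f(x'')\le e^{-1/a}f(x')+\nu_t,\tag{10}$$
$$\big(f(x'')-f(x_T)\big)_+\le\exp\Big(-\frac{49\cdot2^t}{1+\bar d}\Big)\big(f(x')-f(x_T)\big)_++\nu_t.\tag{11}$$

*Proof.* Write $\tau$ for the value of $\tau_k$ on $W_t$. Put
$$g_k=\nabla f(w_k),\qquad \ell_k(y)=f(w_k)+\langle g_k,y-w_k\rangle,$$
$$\beta_k=\langle g_k,w_k-z_{k+1}\rangle,\qquad\mu_k=\min\{\ell_k(x_k),f(w_k)\}.$$
Since $f\ge0$, its gradient vanishes wherever $f$ does. Thus $g_k=\|g_k\|u_{i,k}$, so $\beta_k\ge0$. Since $f$ has a zero in $B$, we also have $\|g_k\|\le2LR$. By convexity, $\mu_k\le f(x_k)$.

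We have $x_{k+1}-w_k=\tau(z_{k+1}-z_k)$ and
$$\ell_k(x_{k+1})=(1-\tau)\ell_k(x_k)+\tau\big(f(w_k)-\beta_k\big).$$
Moreover, $f(w_k)-\mu_k=\tau\langle g_k,z_k-x_k\rangle_+$. Hence Lemma 2(2) gives
$$f(x_{k+1})\le(1-\tau)f(x_k)+\tau(\mu_k-\beta_k)+\delta_k,\tag{12}$$
where
$$\delta_k=\tau^2\langle g_k,z_k-x_k\rangle_++\tfrac L2\tau^2\|z_{k+1}-z_k\|^2 .$$

We next bound these errors. At the first step of the window, $\langle g_k,z_k-x_k\rangle\le4LR^2$. At later steps, $\|x_k-w_{k-1}\|\le2R\tau$ and $\|w_k-w_{k-1}\|\le4R\tau$, so
$$\langle g_k,z_k-x_k\rangle=\langle g_k-g_{k-1},z_k-x_k\rangle-\beta_{k-1}+\langle g_{k-1},w_{k-1}-x_k\rangle\le12LR^2\tau .$$
Using (8), $N_t\tau=49\cdot2^t$ and $13\cdot49^3<2^{21}$, we obtain
$$\sum_{k\in W_t}\delta_k\le(7+12N_t\tau)\tau^2LR^2\le\frac{13(49\cdot2^t)^3}{N_t^2}LR^2\le\nu_t .$$
Together with (12), this proves (9).

For the other two estimates, suppose that a number $c$ and numbers $s_k\ge0$ satisfy
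$$\mu_k-c\le s_k\beta_k\qquad(k\in W_t).\tag{13}$$
Then $(1+s_k)(\mu_k-c-\beta_k)\le s_k(\mu_k-c)\le s_k(f(x_k)-c)$. Therefore (12) yields
$$f(x_{k+1})-c\le\Big(1-\frac\tau{1+s_k}\Big)\big(f(x_k)-c\big)+\delta_k .$$
Let $\bar s$ be the mean of the $s_k$. Iterating, and applying Jensen's inequality to $s\mapsto1/(1+s)$, we find
$$\big(f(x'')-c\big)_+\le\exp\Big(-\frac{49\cdot2^t}{1+\bar s}\Big)\big(f(x')-c\big)_++\nu_t.\tag{14}$$

Now let $i\in U$. For every $y\in\Omega_{k+1}$ we have $\ell_k(y)=f(w_k)-\beta_kr_{i,k}(y)$.

First take $y=x^*\in S\cap B$. Since $\ell_k(x^*)\le0$, condition (13) holds with $c=0$ and $s_k=r_{i,k}(x^*)$. Here $1+\bar s\le4a$ by (8), so (14) implies (10).

Next, (7) gives
$$f(x_T)\ge\ell_k(x_T)\ge\mu_k-\beta_kd_{i,k}.$$
So (13) also holds with $c=f(x_T)$ and $s_k=d_{i,k}$. In this case (14) is (11). ∎

**Theorem 3.** *Suppose that each $f_i$ is nonnegative and differentiable, with $\nabla f_i$ $L_i$-Lipschitz on $B$. There is an absolute constant $C_0$ such that, after any number $n\ge1$ of evaluations, the output $x$ of Algorithm 2 satisfies*
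$$f_i(x)\le C_0\,\frac{mL_iR^2}{n^2},\qquad i=1,\dots,m .$$

*Proof.* Fix $i$, and write $f=f_i$ and $L=L_i$. We claim that an epoch with parameter $K$ that starts with $f(x)\le\varepsilon=LR^2/K^2$ ends with $f(x)\le\varepsilon/4$.

By Lemma 4, the sizes $a$ in the successive stages of an epoch satisfy
$$\sum a^{-1/2}<4,\qquad\sum a^{1/2}<4\sqrt m.\tag{15}$$
In one stage, $\sum_{t=0}^J\nu_t\le2^{-4-5J}\varepsilon\le\varepsilon/(64\sqrt a)$. By (9) and (15), $f$ increases by at most $\varepsilon/16$ between any two stage boundaries of the epoch. In particular, $f\le2\varepsilon$ at the start of every stage.

Consider the stage in which $i$ is removed, and let $x'$ be the iterate at the beginning of its last window $W_0$. By (6), the exponential factor in (11) is at most $e^{-7}<2^{-10}$ for each $t\ge1$. Applying (11) for $t=J,\dots,1$ gives
$$f(x')-f(x_T)\le2^{-10J}\cdot2\varepsilon+\sum_{t=1}^J2^{-10(t-1)}\nu_t\le\Big(2+\frac{32}{31}\Big)2^{-10J}\varepsilon .$$

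So $f$ decreases very little during $W_0$. On the other hand, (10) gives $f(x_T)\le\frac a{a+1}f(x')+\nu_0$. Combining the two estimates, we obtain
$$f(x_T)\le a\big(f(x')-f(x_T)\big)+(a+1)\nu_0\le4a\,2^{-10J}\varepsilon\le\varepsilon/8 .$$
The remaining stages add at most $\varepsilon/16$, and the claim follows.

By Lemma 2(2), $f(0)\le LR^2/2$. Hence $f(x)\le4^{-P}LR^2$ after $P$ complete epochs.

The minimality of $J$ gives $2^{5J}<2^8\sqrt a$, so a stage uses fewer than $2^{22}K\sqrt a$ evaluations. By (15), an epoch uses fewer than $2^{24}K\sqrt m$. If exactly $P$ epochs are complete after $n$ evaluations, then $n<2^{25+P}\sqrt m$. The theorem follows with $C_0=2^{50}$. ∎

**Corollary 1.** *Suppose that problem (2) has a solution in $B$.*

1. *Run Algorithm 2 with the normalized vectors $A_i^*(I-P_{Q_i})A_iw$. Then $\operatorname{dist}(A_ix,Q_i)\le\sqrt{2C_0m}\,\|A_i\|R/n$ for every $i$, although no operator norm is used.*
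2. *Let $Q_i=\{q_i\le0\}$, where $q_i$ is convex and $\nabla q_i$ is Lipschitz on bounded sets. Run Algorithm 2 with the unit vectors of the half-space or ball relaxations. Then $q_i(A_ix)\le C_i\sqrt m/n$, where $C_i$ depends only on $q_i$, $A_i$ and $R$.*

*Proof.* For the first assertion, apply Theorem 3 to $f_i(x)=\frac12\|(I-P_{Q_i})A_ix\|^2$, for which $L_i=\|A_i\|^2$. For the second, apply it to $f_i(x)=\big(q_i(A_ix)_+\big)^2$. This function has a Lipschitz gradient on $B$ and the same unit normals as $q_i\circ A_i$. ∎

## 4. Worst-Case Examples

In this section $1\le m\le n$, $N=n+1$ and $\dim H\ge m+2N$. We fix a deterministic method, denote its evaluation points by $w_1,\dots,w_n$, and treat its output as a further point $w_N$.

We construct the problem while the method runs, and then check that the finished problem gives the same answers. The bounds hold even if an evaluation returns the unnormalized subgradients of the violated constraints.

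Fix orthonormal vectors $e_1,\dots,e_m$. When $w_t$ is presented, choose a unit vector
$$v_t\perp e_1,\dots,e_m,\ v_1,\dots,v_{t-1},\ w_1,\dots,w_t.\tag{16}$$

**Theorem 4.** *In class (A),*
$$\mathcal E_n\ge\frac{MR}4\sqrt{\frac m{n+1}}.$$
*In class (B), if $2\alpha R\le M\le8\alpha R\sqrt n$, then*
$$\mathcal E_n\ge\frac{M^2\sqrt m}{128\,\alpha(n+1)} .$$

*Proof.* At time $t$, let $j_t$ maximize $\langle e_j,w_t\rangle$ over $j$. Define
$$\ell_t(x)=\langle e_{j_t}+v_t,x\rangle,\qquad h_j(x)=\max_{s\le N}\ell_s(x)-\langle e_j,x\rangle .$$
Each $h_j$ is convex and $\sqrt3$-Lipschitz. Select the subgradient $e_{j_s}+v_s-e_j$, where $s$ is the smallest maximizing index.

By (16), for $s>t$,
$$\ell_s(w_t)=\langle e_{j_s},w_t\rangle\le\langle e_{j_t},w_t\rangle=\ell_t(w_t).$$
So the selected subgradients at $w_t$ are known at time $t$. Also, $h_j(w_t)\ge0$ for all $j$ and $t$.

The constraints for the two classes are
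$$\text{(A)}\quad f_j=\frac M2(h_j+\gamma_j),\qquad\qquad\text{(B)}\quad f_j=\frac M4\Big(h_j+\gamma_j-\frac\gamma2\Big)+\frac\alpha2\|\cdot\|^2,$$
where $\gamma_j\ge\gamma>0$. The subgradient bounds hold, since $\alpha R\le M/2$ in case (B). Every constraint is violated at every $w_t$, so the answers do not depend on the $\gamma_j$. We may therefore choose these numbers after the run.

Let $n_j$ be the number of times $t\le N$ with $j_t=j$. Choose $j^*$ with $n_{j^*}\le N/m$. Put $\gamma_{j^*}=\sqrt m\,\gamma$ and $\gamma_j=\gamma$ for $j\ne j^*$, and define
$$x^*=\sum_j\gamma_je_j-\sum_t\gamma_{j_t}v_t .$$
Then $\ell_t(x^*)=0$ for all $t$, so $h_j(x^*)+\gamma_j=0$ for all $j$. Furthermore,
$$\|x^*\|^2=\sum_j(1+n_j)\gamma_j^2\le(m+N)\gamma^2+\Big(1+\frac Nm\Big)m\gamma^2\le4N\gamma^2 .$$

In case (A), take $\gamma=R/(2\sqrt N)$. Then $x^*\in S\cap B$ and $f_{j^*}(w_N)\ge M\sqrt m\,\gamma/2$.

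In case (B), take $\gamma=M/(16\alpha N)$. Then $\|x^*\|\le M/(8\alpha\sqrt N)\le R$ and
$$f_j(x^*)\le-M\gamma/8+2\alpha N\gamma^2=0,$$
while $f_{j^*}(w_N)\ge M\sqrt m\,\gamma/8$. ∎

In the smooth case, one evaluation can probe many coordinates at once. We therefore replace the index $j_t$ by a probability vector $p_t$, and we record how much each coordinate has been probed.

**Theorem 5.** *In class (C),*
$$\mathcal E_n\ge\frac{mLR^2}{484\,(n+1)^2}.$$

*Proof.* By scaling the variable and the functions, it suffices to take $L=4$ and $R=11\sqrt{N^3/m}$, and to force a residual of at least $N$. Put $\lambda=\sqrt{m/N}\le1$, and define $Ep=\lambda\sum_jp_je_j$ for $p\in\mathbb R^m$. Norms on $\mathbb R^m$ are Euclidean.

*Construction.* Start with $c_1=0\in\mathbb R^m$. At time $t$, suppose that the affine functions $\ell_1,\dots,\ell_{t-1}$ are defined, and that $c_t\ge0$ has coordinate sum $2(t-1)$. The set
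$$I_t=\{j:c_{t,j}\le4N/m\}$$
has more than $m/2$ elements. Let $\Delta_t$ be the simplex of probability vectors supported on $I_t$.

For $p\in\Delta_t$, define
$$\ell^p(x)=\big\langle Ep+\|p\|v_t,\,x\big\rangle-\langle c_t,p\rangle-\|p\|^2,$$
and let $y(p)$ be the proximal point of $\max\{\ell_1,\dots,\ell_{t-1},\ell^p\}$ at $w_t$. All these points lie within distance $\sqrt2$ of $w_t$. On that ball, $\ell^p$ depends continuously on $p$ in the uniform norm. So $y(p)$ is continuous by Lemma 2(1).

By Brouwer's theorem, the map
$$p\mapsto P_{\Delta_t}\big(\tfrac12(E^*y(p)-c_t)\big)$$
has a fixed point $p_t$. Put
$$\ell_t=\ell^{p_t},\qquad y_t=y(p_t),\qquad c_{t+1}=c_t+2p_t .$$

The characterization of the projection gives $\langle E^*y_t-c_{t+1},p-p_t\rangle\le0$ for all $p\in\Delta_t$. By Lemma 2(3), $w_t-y_t$ is a convex combination of the vectors $Ep_s+\|p_s\|v_s$ with $s\le t$. So (16) gives $\langle v_t,y_t\rangle\ge-\|p_t\|$, and $\langle v_s,y_t\rangle=0$ for $s>t$. Consequently, for all $p\in\Delta_t$,
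$$\langle Ep,y_t\rangle-\langle c_{t+1},p\rangle\le\langle Ep_t,y_t\rangle-\langle c_t,p_t\rangle-2\|p_t\|^2\le\ell_t(y_t).\tag{17}$$

*Consistency of the answers.* Let $\Phi=\max_{s\le N}\ell_s$, and let $G$ be as in Lemma 2(3). For $s>t$ we have $p_s\in\Delta_t$ and $c_s\ge c_{t+1}$, so (17) implies $\ell_s(y_t)\le\ell_t(y_t)$.

Thus $\Phi\ge\max_{s\le t}\ell_s$ everywhere, with equality at $y_t$. It follows that $y_t=\operatorname{prox}_\Phi w_t$. In particular, $G(w_t)$ and $\nabla G(w_t)$ are known at time $t$.

Let $\psi(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-\frac12$ for $s\ge1$. Define
$$h_j=G-\lambda\langle e_j,\cdot\rangle,\qquad f_j=\psi(h_j+\gamma_j).$$
These functions $f_j$ are convex and nonnegative. Since $\nabla h_j$ is $1$-Lipschitz and $\|\nabla h_j\|^2\le2\lambda^2+1\le3$, the gradient of $f_j$ is $4$-Lipschitz. During the run, we answer as if $\gamma_j=\gamma:=6N/m$ for every $j$.

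Let $j\in I_{N+1}$. Taking the $j$th vertex of $\Delta_t$ in (17) gives
$$G(w_t)\ge\ell_t(y_t)\ge\lambda\langle e_j,y_t\rangle-\frac{4N}m\ge\lambda\langle e_j,w_t\rangle-1-\frac{4N}m .$$
Hence $h_j(w_t)+\gamma\ge1$ for all $t$. Since $\psi'=1$ on $[1,\infty)$, increasing $\gamma_j$ for such an index changes no answer.

Because $|I_{N+1}|>m/2$, there is $j^*\in I_{N+1}$ with
$$\sum_{t\le N}\frac{p_{t,j^*}^2}{\|p_t\|^2}\le\frac{2N}m.\tag{18}$$
Put $\gamma_{j^*}=\gamma+N$ and $\gamma_j=\gamma$ for $j\ne j^*$. Then $f_{j^*}(w_N)\ge N$.

*Existence of a solution in $B$.* For $b\in\mathbb R^m$, define
$$X(b)=\frac1\lambda\sum_jb_je_j-\sum_{t\le N}\frac{\langle p_t,b\rangle}{\|p_t\|}v_t ,$$
and let $x^*=X(\gamma_1,\dots,\gamma_m)$. Then $\ell_t(x^*)=-\langle c_t,p_t\rangle-\|p_t\|^2\le0$ for all $t$. So $G(x^*)\le0$, and $h_j(x^*)+\gamma_j\le0$ for all $j$. Thus $x^*\in S$.

Let $\mathbf 1$ be the vector of ones, and let $\mathbf 1_{j^*}$ be the $j^*$th coordinate vector. From $\|p_t\|^2\ge1/m$ and (18), we get
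$$\|X(\mathbf 1)\|^2\le N+Nm\le2Nm,\qquad\|X(\mathbf 1_{j^*})\|^2\le3N/m .$$
Since $X$ is linear,
$$\|x^*\|\le\gamma\sqrt{2Nm}+N\sqrt{3N/m}=(\sqrt{72}+\sqrt3)\sqrt{N^3/m}\le R .\qquad∎$$

Theorems 1–5 together give the main result. Here $\asymp$ means equality up to absolute constant factors.

**Theorem 6.** *Let $H$ be infinite-dimensional and let $1\le m\le n$. Then*
$$\mathcal E_n\asymp MR\sqrt{\frac mn}\ \text{ in class (A)},\qquad\qquad\mathcal E_n\asymp\frac{mLR^2}{n^2}\ \text{ in class (C)}.$$
*If $2\alpha R\le M\le8\alpha R\sqrt n$, then $\mathcal E_n\asymp M^2\sqrt m/(\alpha n)$ in class (B).*

**Remark 1.** Repeating constraints shows that $\mathcal E_n$ is nondecreasing in $m$. So for $m\ge n$, no deterministic method improves on the trivial bound $MR$ in class (A) by more than a constant factor. In class (C), none improves on the unaccelerated order $LR^2/n$.

**Remark 2.** Consider a method whose points all lie in the span of the sums $\sum_iu_i(w)$ obtained at earlier evaluations. This includes simultaneous normalized steps from the origin with equal weights, with any step lengths and any inertia. For $n\ge m^2$, its worst residual in class (A) is at least $mMR/(2\sqrt{10n})$.

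To see this, fix an orthonormal system $e_1,\dots,e_m,v_1,\dots,v_N$. Put $\bar e=\frac1m\sum_je_j$, $\gamma=R/\sqrt{10n}$, $\gamma_1=m\gamma$ and $\gamma_j=\gamma$ for $j>1$. Let
$$f_j(x)=\frac M2\Big(\langle\bar e-e_j,x\rangle+\max_{t\le N}\langle v_t,x\rangle+\gamma_j\Big),$$
with subgradients given by the smallest maximizing index.

These subgradients have equal norms. So when all constraints are violated, the sum of the unit normals is a multiple of a single $v_s$. By induction, $w_t\in\operatorname{span}\{v_s:s<t\}$ and $f_j(w_t)\ge M\gamma_j/2$.

Finally, let $\bar\gamma\le2\gamma$ be the mean of the $\gamma_j$. The point $\sum_j\gamma_je_j-\bar\gamma\sum_tv_t$ is a solution, and its squared norm is at most $(m^2+m+4N)\gamma^2\le R^2$.

## 5. Conclusions

We have determined the optimal worst-case rates of deterministic methods that see $m$ convex constraints only through their unit normals, for $n\ge m$ and under the assumptions of Theorem 6. Compared with methods that also see constraint values, the number of evaluations grows by a factor of order $m$ for Lipschitz constraints. For strongly convex constraints and for smooth nonnegative constraints, the factor is of order $\sqrt m$. Since the lower bounds allow unnormalized subgradients, the loss comes entirely from the missing values.

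The results concern the number of evaluations. Both algorithms store cuts and solve auxiliary convex problems exactly, and the constants have not been optimized. Theorem 5 concerns the whole class (C), and we do not claim it for the subclass of squared distance functions. Randomized methods, and the sharp rate in class (C) for $m>n$, are left open.
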